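\documentclass[a4paper,leqno,12pt]{article}
\usepackage{amsmath,amssymb,indentfirst,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rest}{\mathcal{R}}

\title{Optimal relocation over long horizons: general wage distributions and exact rates on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Iordanov--Vassilev model of a consumer who saves and relocates, with interest rate $r$, discount rate $\rho$ and utility parameter $\theta$. For a $C^2$ wage distribution on the line that confines the consumer to an interval, and a noncritical initial location, we prove that the terminal location approaches the critical set of the wage as the horizon grows if and only if $\rho\notin(r(1-\theta),r)$. No concavity or restriction on the number of peaks is needed. We also find the exact rate of approach, along subsequences if the infinite-horizon problem has several solutions. In higher dimensions the classification holds for $\rho>r(1-\theta)$ and for single-peaked wages. A planar example shows that it can fail otherwise.
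\end{abstract}

\section{Introduction}\label{sec:intro}

Forward-looking behaviour enters spatial economics in several ways. Models such as \cite{Bal} and \cite{BCZ} describe how economic activity as a whole spreads over space, while \cite{KW} and \cite{Wil} follow an individual who moves between separate sites. Iordanov and Vassilev \cite{IV} proposed a model in which an individual with lifetime $T$ moves continuously through a wage distribution $w$, pays for the movement both in money and in utility, and saves for consumption and for a bequest.

They proved that the model has a solution and then asked whether the final location $X(T)$ comes close to the wage maximum when $T$ is large. Their answer \cite[Proposition 7.3]{IV} concerns a concave wage on $[0,1]$ with a single peak $x_1$ to the right of the initial location. Let $r$ be the interest rate, $\rho$ the discount rate and $\theta\in(0,1)$ the utility parameter. Then $\sup_TX(T)=x_1$ if $\rho\ge r$ or $\rho\le r(1-\theta)$, while for $r(1-\theta)<\rho<r$ there are parameter values with $\sup_TX(T)<x_1$. Distributions with two peaks were left for later study. We know of no subsequent improvement of this result.

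The present paper settles the question on the line for $C^2$ wages of any shape, for every $\theta>0$ and every noncritical initial location. We keep the assumption that the wage confines the consumer to a bounded interval. If $r(1-\theta)<\rho<r$, the consumer \emph{always} stops short: $X(T)$ stays away from every critical point of $w$, however cheap relocation may be. In all other cases $w'(X(T))\to0$. If in those cases $\rho\ne r$, there are at most two possible destinations, and they depend only on $w$, the initial location and the product $\xi r^2$, where $\xi$ is the monetary cost parameter (Theorem \ref{thm:main}). For two peaks this gives an exact threshold below which the lower peak is passed by.

A second difference from \cite{IV} is that we determine the speed of approach on the line. It is governed by an effective travelling time, equal to $T$ for $\rho\ge r$, to $r^{-1}\ln T$ for $\rho=r(1-\theta)$, and to an explicit fraction of $T$ for $\rho<r(1-\theta)$. One formula covers all destinations, however degenerate (Theorem \ref{thm:rate}). At a nondegenerate peak where $w''$ is H\"older continuous we obtain an asymptotic equivalent of the remaining distance, including its constant (Theorem \ref{thm:exact}). These statements hold along subsequences in general. They hold without subsequences when the infinite-horizon problem has a unique solution, which is the case for almost all initial data.

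We also allow a compact convex region in $\R^n$. The classification survives for general wages if $\rho>r(1-\theta)$, and for all $\rho$ if the wage is single-peaked. For $r/2<\rho\le r(1-\theta)$ we give a counterexample in the plane. We do not settle the case of general wages with $n\ge2$ and $\rho\le\min\{r/2,r(1-\theta)\}$.

The closest mathematical work deals with autonomous problems. Competing optimal steady states have been studied since Skiba \cite{Ski}, and Kiseleva and Wagener \cite{KiW} describe their bifurcations for one state variable. Agrachev \cite{Agr} treats a discounted mechanical action with a single discount rate. Our increasing energy and our uniqueness condition are versions of those in his paper. Riccati equations are a standard tool for local turnpike estimates; see \cite{TZ}. Here, however, there are two discount rates, and the weight between them depends on the horizon and on the solution itself. Moreover, convergence of optimal paths on bounded time intervals says little about $X(T)$, since a consumer might linger near a critical point and leave it late in life. The main task is to exclude such departures, and the planar example shows that they can really occur.

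Section \ref{sec:model} states the model. Section \ref{sec:exist} deals with existence and uniqueness, and section \ref{sec:NC} with necessary conditions. The limit of long horizons is taken in section \ref{sec:long}. Section \ref{sec:reloc} contains the classification, section \ref{sec:rate} the rates, and section \ref{sec:plane} the counterexample.

\section{The model}\label{sec:model}

Let $\rho,r,\eta,\xi,p,\theta$ be positive constants. Put $U(c)=c^{1-\theta}/(1-\theta)$, or $U(c)=\ln c$ if $\theta=1$, with $U(0):=U(0+)$. The consumer chooses consumption $c\ge0$ in $L_1[0,T]$ and a velocity $z\in L_2([0,T];\R^n)$ to maximize
\begin{equation}\label{eq:J}
J=\int_0^Te^{-\rho t}\bigl(U(c)-\eta|z|^2\bigr)dt+e^{-\rho T}U(a(T)),
\end{equation}
where assets $a$ and location $x$ obey
\begin{equation}\label{eq:state}
\dot a=ra+w(x)-pc-\xi|z|^2,\quad \dot x=z,\quad a(0)=a_0\ge0,\quad x(0)=x_0\in\Omega,\quad a(T)\ge0.
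\end{equation}
Here $\Omega\subset\R^n$ is compact and convex. Denoting the nearest-point projection onto $\Omega$ by $\Pi$, we assume throughout that
\begin{equation}\label{eq:w}
w\in C^2(\R^n),\qquad w\ge0\text{ on }\Omega,\qquad w(x)<w(\Pi x)\text{ for }x\notin\Omega,
\end{equation}
and that $a_0$, $w(x_0)$, $\nabla w(x_0)$ are not all zero. The assumptions of \cite{IV} imply these, with $\Omega=[0,1]$.

\textbf{Remark.} In \cite{IV} the controls are subject to bounds that are chosen so as never to bind. We omit them. For each finite $T$ the optimal controls turn out to be uniformly bounded, so sufficiently large bounds change nothing.

We call the consumer \emph{patient} if $\rho\le r(1-\theta)$, \emph{intermediate} if $r(1-\theta)<\rho<r$, and \emph{impatient} if $\rho\ge r$. Set
\[
\beta=r-\rho,\qquad \delta=r-\frac\beta\theta,\qquad K_T=p^{1-1/\theta}\int_0^Te^{-\delta t}dt+e^{-\delta T},\qquad \eta_T=\eta K_T^{-\theta}.
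\]
The function $\eta_T$ is bounded and has a limit $\eta_\infty$. A patient consumer has $\delta\le0$ and $\eta_\infty=0$. Otherwise $\delta>0$, $\eta_\infty>0$ and $\eta_T-\eta_\infty=O(e^{-\delta T})$. The letter $C$ stands for positive constants independent of $T$.

\section{Existence and uniqueness of solutions}\label{sec:exist}

For $T\in(0,\infty]$, a \emph{path} is a function with $x(0)=x_0$ that is of class $H^1$ on bounded subintervals of $[0,T)$. Its lifetime wealth and its effort are
\[
W_T[x]=a_0+\int_0^Te^{-rt}\bigl(w(x)-\xi|\dot x|^2\bigr)dt,\qquad D_T[x]=\int_0^Te^{-\rho t}|\dot x|^2dt.
\]
Note that $W_T\le\overline W:=a_0+\max w/r$. On paths with $W_T\ge0$ we define
\[
G_T[x]=U(W_T[x])-\eta_TD_T[x],
\]
omitting the last term when $\eta_T=0$. Maximizers of $G_T$ are called \emph{optimal paths}, for the following reason.

\begin{lemma}\label{lem:red}
Let $T<\infty$. A path is feasible for \eqref{eq:state} if and only if $W=W_T[x]\ge0$. The unique best consumption plan along it is
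\begin{equation}\label{eq:c}
c(t)=p^{-1/\theta}e^{\beta t/\theta}\,W/K_T,\qquad a(T)=e^{\beta T/\theta}\,W/K_T,
\end{equation}
and it gives $J=K_T^\theta G_T[x]$ up to a constant independent of $x$.
\end{lemma}

\pf The asset equation amounts to $\int_0^Te^{-rt}pc\,dt+e^{-rT}a(T)=W$. This settles the case $W\le0$. For $W>0$ the plan \eqref{eq:c} meets the budget. With $\lambda=(K_T/W)^\theta$ it also satisfies $e^{-\rho t}U'(c)=\lambda pe^{-rt}$ and $e^{-\rho T}U'(a(T))=\lambda e^{-rT}$. By strict concavity it is the unique maximizer, and substitution gives the value of $J$. \epf

\begin{theorem}\label{thm:exist}
For every $T\in(0,\infty]$ an optimal path exists. Every optimal path stays in $\Omega$ and has $W_T>0$, with a positive lower bound that is uniform for $T\ge1$. The optimal path is unique if
\begin{equation}\label{eq:conc}
\nabla^2w\le\tfrac12\xi r^2I\quad\text{on }\Omega.
\end{equation}
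\end{theorem}

\pf We first show that $\sup G_T>U(0)$. If $a_0+w(x_0)>0$, use the constant path. Otherwise use $x_0+s\min(t,1)\nabla w(x_0)$ with $s>0$ small. Its wealth is at least a positive multiple of $s$, while its effort is $O(s^2)$. Both estimates are uniform for $T\ge1$. As $U(W_T)\ge G_T$, the claims about $W_T$ follow.

If a path leaves $\Omega$, applying $\Pi$ strictly increases $W_T$ and does not increase $D_T$. So only paths in $\Omega$ matter. Those with $W_T\ge0$ satisfy $\xi\int_0^Te^{-rt}|\dot x|^2dt\le\overline W$. A maximizing sequence therefore has a subsequence that converges uniformly, and weakly in $H^1$, on bounded intervals. For this convergence $W_T$ is upper and $D_T$ lower semicontinuous, so the limit is optimal.

Let $\varphi\not\equiv0$ be the difference of two such paths and $\psi=e^{-rt/2}\varphi$. Then
\begin{equation}\label{eq:hardy}
\int_0^Te^{-rt}\Bigl(|\dot\varphi|^2-\frac{r^2}4|\varphi|^2\Bigr)dt=\int_0^T|\dot\psi|^2dt+\frac r2|\psi(T)|^2>0,
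\end{equation}
where $\psi(\infty)=0$. Under \eqref{eq:conc}, the second derivative of $W_T$ along the segment joining the paths is at most $-2\xi$ times this quantity. Hence $W_T$, and with it $G_T$, is strictly concave. \epf

\textbf{Remark.} The existence proof is the classical direct method, and it extends \cite[Theorem 3.3]{IV}. Uniqueness is shown in \cite[Proposition 7.2]{IV} for concave $w$ and a fixed multiplier. Condition \eqref{eq:conc} corresponds to the curvature condition of \cite{Agr}, and its constant cannot be increased. Indeed, let $n=1$ and let $w$ be symmetric about $x_0$, with $w''(x_0)>\xi r^2/2$. By \eqref{eq:hardy}, for large $T$ a small multiple of $e^{rt/2}\sin(\pi t/T)$ raises the wealth of the constant path. For small $\eta$ an optimal path is then nonconstant, and its mirror image is optimal too.

\section{Necessary conditions for optimality}\label{sec:NC}

With an optimal path for $T\in(0,\infty]$ we associate
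\[
\kappa=\eta_TW_T[x]^\theta,\qquad m(t)=\xi+\kappa e^{\beta t},\qquad P=2m\dot x,\qquad E=w(x)+m|\dot x|^2.
\]
The function $m$ is the full cost coefficient of movement, expressed in current money. Equation \eqref{eq:P} below is the system of necessary conditions of \cite{IV} in these variables.

\begin{proposition}\label{prop:NC}
An optimal path satisfies
\begin{equation}\label{eq:P}
P(t)=\int_t^Te^{-r(s-t)}\nabla w(x(s))\,ds,\qquad\text{so that}\qquad \dot P=rP-\nabla w(x),
\end{equation}
\begin{equation}\label{eq:E}
\dot E=(2rm-\dot m)|\dot x|^2\ge2r\xi|\dot x|^2.
\end{equation}
The functions $P,\dot P,\ddot P,\dot x,\ddot x$ are bounded independently of $T$ and $x_0$. If $\nabla w(x_0)\ne0$, then $P$ and $\nabla w(x)$ never vanish together, $x$ is constant on no interval, and $E$ is strictly increasing.
\end{proposition}

\pf Let $\varphi(0)=0$ and let $\dot\varphi$ be bounded, with bounded support. Since $W_T>0$ we may differentiate $G_T$ in the direction $\varphi$, which gives $\int_0^Te^{-rt}(\nabla w(x)\cdot\varphi-P\cdot\dot\varphi)dt=0$. Fubini's theorem yields \eqref{eq:P}. Differentiation gives \eqref{eq:E}, where $2rm-\dot m=2r\xi+(r+\rho)\kappa e^{\beta t}$. The bounds follow from \eqref{eq:P}, $x\in\Omega$, $m\ge\xi$ and $|\dot m|\le|\beta|m$. A point with $P=\nabla w(x)=0$ is an equilibrium of the system for $(x,P)$, so uniqueness for the Cauchy problem gives the last assertion. \epf

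\begin{proposition}\label{prop:ae}
For each $T\in(0,\infty]$ the optimal path is unique for almost every $(a_0,x_0)\in(0,\infty)\times\Omega$.
\end{proposition}

\pf This is the usual envelope argument. Let $v(a_0,x_0)=\max G_T$. Translating an optimal path and varying $a_0$ produces a $C^1$ function that touches $v$ from below, with gradient $W_T^{-\theta}(1,P(0))$ at the point of contact. Comparison with the constant path gives $W_T\ge a_0$, so these functions are Lipschitz on balls whose radii and Lipschitz constants are locally uniform. Thus $v$ is locally Lipschitz, and hence differentiable almost everywhere. At an interior point of differentiability its gradient determines $W_T$ and $P(0)$, and therefore $\kappa$ and the whole path. \epf

We need one more condition, of a global nature. For $b\in\Omega$ let
\[
V(b)=\sup_{y(0)=b}\int_0^\infty e^{-rt}\bigl(w(y)-\xi|\dot y|^2\bigr)dt,\qquad \Rest=\{b\in\Omega: rV(b)=w(b)\}.
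\]
The \emph{rest set} $\Rest$ consists of the places where an infinitely lived maximizer of wealth is content to stay. This is the problem for $G_\infty$ with $\eta_\infty=0$ and $a_0=1$, so the supremum is attained by a path in $\Omega$ of uniformly bounded speed. Translating that path shows that $V$ is lower semicontinuous. Since $rV\ge w$, the set $\Rest$ is closed. It contains the global maximizers of $w$, and by \eqref{eq:P} it consists of critical points. Rescaling time shows that it depends only on $w$ and $\xi r^2$.

\begin{lemma}\label{lem:stop}
Let $T<\infty$ and $\nabla w(x_0)\ne0$. An optimal path satisfies
\[
w(x(s))<rV(x(t))\qquad\text{for }0\le s\le t<T.
\]
In particular, it does not meet $\Rest$ before time $T$.
\end{lemma}

\pf Let $w_1=w(x(t_1))$ be the maximum of $w(x(\cdot))$ on $[0,t]$. Stopping for good at time $t_1$ strictly lowers $D_T$, so it must strictly lower $W_T$. Thus $f=w(x)-w_1-\xi|\dot x|^2$ satisfies $\int_{t_1}^Te^{-rs}f\,ds>0$. Extend $x$ as a constant beyond $T$. We have $f\le0$ on $[t_1,t]$. Also $f\ge0$ beyond $T$, because $w(x(T))=E(T)\ge E(t_1)\ge w_1$. Therefore
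\[
0<\int_t^\infty e^{-rs}f\,ds\le e^{-rt}\bigl(V(x(t))-w_1/r\bigr),
\]
as required. \epf

\section{Optimal paths and terminal assets for long horizons}\label{sec:long}

From now on we assume $\nabla w(x_0)\ne0$. For each $T<\infty$ let $x_T$ be any optimal path and $X(T)=x_T(T)$. Subscripts on $\kappa,P,E$ indicate the horizon, and $\bar x_T$ is the extension of $x_T$ by a constant.

\begin{proposition}\label{prop:comp}
Every sequence of horizons tending to infinity has a subsequence along which $x_T$ converges, in $C^1$ on bounded intervals, to a maximizer $x_\infty$ of $G_\infty$. Along it, $W_T[x_T]\to W^*:=W_\infty[x_\infty]$, $D_T[x_T]\to D_\infty[x_\infty]$, $\kappa_T\to\kappa_\infty$, and
\begin{equation}\label{eq:kappa}
\kappa_T\sim\eta\,(W^*/K_T)^\theta,\qquad a(T)\sim e^{\beta T/\theta}\,W^*/K_T.
\end{equation}
If $\rho=r$ and \eqref{eq:conc} holds, then $\kappa_T-\kappa_\infty=O(e^{-rT/2})$.
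\end{proposition}

\pf The subsequence exists by Proposition \ref{prop:NC} and the Arzel\`a--Ascoli theorem. Wealth and effort converge by dominated convergence. A maximizer $y$ of $G_\infty$ has bounded speed, so $G_T[y]\to G_\infty[y]$. Passing to the limit in $G_T[x_T]\ge G_T[y]$ shows that $x_\infty$ is optimal. The definition of $\kappa$ and \eqref{eq:c} give \eqref{eq:kappa}.

If $\rho=r$, then $\delta=r$ and the same comparison gives $G_\infty[\bar x_T]\ge G_\infty[x_\infty]-Ce^{-rT}$. Under \eqref{eq:conc} the functional $W_\infty$ is concave, while $U$ is strongly concave on $(0,\overline W]$. Evaluating $G_\infty$ at $(\bar x_T+x_\infty)/2$, we obtain $(W_\infty[\bar x_T]-W^*)^2\le Ce^{-rT}$. The last claim follows. \epf

We call such a subsequence a \emph{convergent sequence of horizons}. If $G_\infty$ has only one maximizer, all limits taken along convergent sequences are ordinary limits as $T\to\infty$. This is so under \eqref{eq:conc}, and for almost all initial data in general. Note also that \eqref{eq:kappa} closes the gap between the bounds on $a(T)$ in \cite[Section 6]{IV} at $\rho=r(1-\theta)$.

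For a patient or impatient consumer the function $m$ attached to $x_\infty$ has a finite limit $m_*$. It equals $\xi$ if $\rho\ne r$, and $\xi+\kappa_\infty$ if $\rho=r$.

\begin{proposition}\label{prop:inf}
Let the consumer be patient or impatient, and let $E^*=\lim_{t\to\infty}E_\infty(t)$.
\begin{enumerate}
\item[i)] We have $w(x_\infty(t))<E^*$ for all $t$. As $t\to\infty$, $w(x_\infty(t))\to E^*$ and $\nabla w(x_\infty(t))\to0$.
\item[ii)] If $\rho\ne r$, every limit point of $x_\infty(t)$ belongs to $\Rest$.
\item[iii)] If $n=1$, then $x_\infty(t)$ tends to a point $x^*$ which it never visits. Moreover $w<w(x^*)$ between $x_0$ and $x^*$, $w'(x^*)=0$ and $w''(x^*)\le0$.
\end{enumerate}
\end{proposition}

\pf The energy $E_\infty=w+|P_\infty|^2/(4m)$ is bounded and strictly increasing. By \eqref{eq:E} and the boundedness of $m$, the function $P_\infty$ is square integrable. Its first two derivatives are bounded, so $P_\infty$ and $\dot P_\infty$ tend to zero. This gives i).

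At time $t$, switch to a path attaining $V(x_\infty(t))$. Wealth changes by a nonnegative amount which is at least $e^{-rt}(V(x_\infty(t))-E^*/r)$, and effort rises by at most $Ce^{-\rho t}$. Since $U'\ge\overline W^{-\theta}$ on $(0,\overline W]$, optimality implies
\[
rV(x_\infty(t))\le E^*+C\eta_\infty e^{\beta t}.
\]
If $\rho\ne r$, either $\eta_\infty=0$ or $\beta<0$. By lower semicontinuity, $rV\le E^*=w$ at every limit point. This proves ii).

If $n=1$ and $x_\infty$ had no limit, it would visit some point $b$ at arbitrarily late times. Then i) would give both $w(b)<E^*$ and $w(b)=E^*$. So $x^*$ exists and $w(x^*)=E^*$. The rest of iii) follows from i). \epf

The next result excludes late departures for an impatient consumer, in any dimension.

\begin{proposition}\label{prop:late}
If $\rho\ge r$, then along a convergent sequence of horizons
\[
\lim_{t_0\to\infty}\ \limsup_{T\to\infty}\ \max_{[t_0,T]}\bigl(|P_T|+|\nabla w(x_T)|\bigr)=0.
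\]
\end{proposition}

\pf Add the inequalities $G_\infty[\bar x_T]\le G_\infty[x_\infty]$ and $G_T[x_\infty]\le G_T[x_T]$. Using $w(x_\infty)<E^*$ and $D_\infty[x_\infty]\ge D_T[x_\infty]$, we obtain
\begin{multline*}
U\Bigl(W_T[x_T]+\frac{e^{-rT}}rw(X(T))\Bigr)-U(W_T[x_T])\\
\le U\Bigl(W_T[x_\infty]+\frac{e^{-rT}}rE^*\Bigr)-U(W_T[x_\infty])+(\eta_T-\eta_\infty)\bigl(D_T[x_\infty]-D_T[x_T]\bigr).
\end{multline*}
The assumption $\rho\ge r$ means $\delta\ge r$. As the difference of efforts tends to zero, the last term is $o(e^{-rT})$. All four arguments of $U$ tend to $W^*>0$. Multiplying by $e^{rT}$, we conclude that $\limsup w(X(T))\le E^*$.

Since $E_T(T)=w(X(T))$, \eqref{eq:E} now gives
\[
\limsup_{T\to\infty}\ 2r\xi\int_{t_0}^T|\dot x_T|^2dt\le E^*-E_\infty(t_0),
\]
which tends to zero as $t_0\to\infty$. The functions $m$ are uniformly bounded, so $P_T$ is small in $L_2[t_0,T]$. By the bounds on $\dot P_T$ and $\ddot P_T$, interpolation on unit intervals shows that $P_T$ and $\dot P_T$ are uniformly small there. So is $\nabla w(x_T)=rP_T-\dot P_T$. \epf

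\section{Optimal relocation strategies for general wage distributions}\label{sec:reloc}

We begin with the estimate that holds the intermediate consumer back.

\begin{proposition}\label{prop:stall}
Let $L=\max_\Omega\|\nabla^2w\|$. For every $T<\infty$,
\begin{equation}\label{eq:stall}
|\nabla w(X(T))|\ge|\nabla w(x_0)|\exp\Bigl(-\frac L{2r}\int_0^T\frac{dt}{m(t)}\Bigr).
\end{equation}
If $\rho<r$, the exponential factor is at least $(1+\xi/\kappa_T)^{-L/(2r\xi\beta)}$.
\end{proposition}

\pf Put $g(t)=\max_{[t,T]}|\nabla w(x_T)|$. By \eqref{eq:P}, $|\dot x_T|\le g/(2rm)$. Hence $g(t)\le g(T)+\int_t^TLg/(2rm)\,ds$, and Gronwall's inequality gives \eqref{eq:stall}. For $\beta>0$ we have $\int_0^\infty dt/m=(\xi\beta)^{-1}\ln(1+\xi/\kappa_T)$. \epf

On the line, the other consumers end their lives in a monotone approach to $x^*$. After a reflection we may suppose that $x_0<x^*$.

\begin{proposition}\label{prop:trap}
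Let $n=1$ and let the consumer be patient or impatient. Take a convergent sequence of horizons with $x_0<x^*$. There is $t_0$ such that, for all large $T$, we have $x_T<x^*$ and $w'(x_T)>0$ on $[t_0,T]$, and
\[
0<u:=\frac{P_T}{w'(x_T)}<\frac2r\qquad\text{on }[t_0,T).
\]
Consequently $X(T)\to x^*$, and $w'>0$ on a left neighbourhood of $x^*$.
\end{proposition}

\pf Choose $\varepsilon>0$ with $w''(x)\le\xi r^2/2$ for $|x-x^*|\le2\varepsilon$. There are arbitrarily large $t_0$ with $x_\infty(t_0)\in(x^*-\varepsilon,x^*)$ and $\dot x_\infty(t_0)>0$, and we consider only these. Along $x_T$ put $Q=\frac r2P-w'(x)$ and $Z=e^{-rt}PQ$. By \eqref{eq:P},
\[
\frac d{dt}\bigl(e^{-rt}P^2\bigr)=2Z,\qquad \dot Z=e^{-rt}\Bigl[Q^2+\Bigl(\frac{r^2}4-\frac{w''(x)}{2m}\Bigr)P^2\Bigr],\qquad Z(T)=0.
\]
Since $m>\xi$ and $(P,Q)\ne0$, the function $Z$ increases strictly while $|x_T-x^*|\le2\varepsilon$. We claim that, if $t_0$ and then $T$ are large enough,
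\begin{equation}\label{eq:Z}
Z(t)<0\quad\text{whenever }t\in[t_0,T)\text{ and }|x_T(t)-x^*|\le\varepsilon.
\end{equation}

\textbf{Case I: $\rho\le r(1-\theta)$.} Here $x_\infty$ maximizes wealth, so each of its tails attains $V$. Fix a point $b\in(x^*-\varepsilon,x^*)$ on this path. By Proposition \ref{prop:inf} i), $rV(b)<E^*$. For large $t_0$ and $T$ we thus have $x_T(t_0)\in(b,x^*)$ and $w(x_T(t_0))>rV(b)$. By Lemma \ref{lem:stop}, during $[t_0,T)$ the path meets neither $b$ nor $x^*\in\Rest$. So $Z$ increases strictly to $Z(T)=0$.

\textbf{Case II: $\rho\ge r$.} By Proposition \ref{prop:late} we may assume $|P|<r\xi\varepsilon$ on $[t_0,T]$. Suppose that \eqref{eq:Z} fails at $t_1$. As $Z(T)=0$, there must be a first $t_2\in(t_1,T]$ with $|x_T(t_2)-x^*|=2\varepsilon$. On $[t_1,t_2]$ we have $Z\ge0$, so $|P(t)|\le e^{-r(t_2-t)/2}|P(t_2)|$. Then
\[
\varepsilon\le\int_{t_1}^{t_2}\frac{|P|}{2\xi}\,dt\le\frac{|P(t_2)|}{r\xi}<\varepsilon,
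\]
a contradiction. This proves \eqref{eq:Z}.

The inequality $Z<0$ means $Pw'(x)>\frac r2P^2$, and it prevents both $P$ and $w'(x)$ from vanishing. For large $T$ the path is in $(x^*-\varepsilon,x^*)$ at time $t_0$, with $P>0$. It therefore keeps moving to the right and cannot reach $x^*$ before $T$, and $0<u<2/r$. At time $T$ we have $P=0$, so $w'(X(T))\ne0$ by Proposition \ref{prop:NC}.

Finally, $x_T(t)\le X(T)<x^*$ for each fixed $t\ge t_0$, which gives $X(T)\to x^*$. Every point of $(x_\infty(t_0),x^*)$ is then visited by some $x_T$ after $t_0$, so $w'>0$ there. \epf

We can now state the classification.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:w} and $\nabla w(x_0)\ne0$. For any choice of optimal paths the following hold.
\begin{enumerate}
\item[i)] If $r(1-\theta)<\rho<r$, then $\inf_{T>0}|\nabla w(X(T))|>0$.
\item[ii)] If $\rho\ge r$, then $\nabla w(X(T))\to0$ as $T\to\infty$.
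\item[iii)] If $\rho\le r(1-\theta)$, then $\nabla w(X(T))\to0$, provided that $n=1$ or that every critical point of $w$ in $\Omega$ is a global maximizer.
\item[iv)] Let $n=1$, and let $\rho\le r(1-\theta)$ or $\rho>r$. Then every limit point of $X(T)$ as $T\to\infty$ is either the first point of $\Rest$ to the left of $x_0$ or the first point of $\Rest$ to its right.
\end{enumerate}
In particular, for $n=1$ we have $w'(X(T))\to0$ if and only if $\rho\notin(r(1-\theta),r)$.
\end{theorem}

\pf In case i), $\eta_T$ is bounded away from zero. By Theorem \ref{thm:exist}, so is $\kappa_T$ for $T\ge1$, and Proposition \ref{prop:stall} applies. For $T\le1$ use \eqref{eq:stall} and $m\ge\xi$.

It suffices to prove the other claims along convergent sequences of horizons. Proposition \ref{prop:late} gives ii), and Proposition \ref{prop:trap} gives iii) for $n=1$. Under the second hypothesis of iii), Proposition \ref{prop:inf} shows that $E^*=\max w$. Since $w(X(T))\ge E_T(t)\to E_\infty(t)$ for every $t$, all limit points of $X(T)$ are global maximizers of $w$.

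In case iv), $X(T)\to x^*\in\Rest$ by Propositions \ref{prop:trap} and \ref{prop:inf}. A point strictly between $x_0$ and $x^*$ is crossed by $x_T$ before time $T$ when $T$ is large. By Lemma \ref{lem:stop} it is not in $\Rest$. \epf

\begin{cor}\label{cor:peaks}
Let $n=1$ and $w'(x_0)\ne0$.
\begin{enumerate}
\item[i)] Suppose that $x_1>x_0$ is the only critical point of $w$ in $\Omega$. Then $\sup_TX(T)<x_1$ if $r(1-\theta)<\rho<r$, and $X(T)\to x_1$ otherwise.
\item[ii)] Suppose that the critical points in $\Omega$ are two peaks $x_1<x_2$, with $w(x_1)<w(x_2)$, and one valley between them. Let $\rho\le r(1-\theta)$ or $\rho>r$, and put
\[
\gamma=\sup_y\frac{\int_0^\infty e^{-t}(w(y)-w(x_1))\,dt}{\int_0^\infty e^{-t}\dot y^2\,dt},
\]
where $y(0)=x_1$ and the denominator is finite and positive. Then $0<\gamma\le2\max_\Omega w''$. If $\xi r^2<\gamma$, then $X(T)\to x_2$. If $\xi r^2\ge\gamma$ and $x_0<x_1$, then $X(T)\to x_1$.
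\end{enumerate}
\end{cor}

\pf In i), $x_1$ is the global maximizer, so $X(T)\le x_1$ by Lemma \ref{lem:stop}. Now apply the theorem.

In ii), rescaling time shows that $x_1\in\Rest$ if and only if $\xi r^2\ge\gamma$. A quick move to $x_2$ gives $\gamma>0$. Under \eqref{eq:conc} the constant path $x_1$ is a stationary point of the concave wealth functional, so $x_1\in\Rest$. This bounds $\gamma$. The valley cannot be a limit, by Proposition \ref{prop:inf} iii). Both conclusions now follow from Theorem \ref{thm:main} iv). \epf

\section{The speed of approach to the destination}\label{sec:rate}

In this section $n=1$, the consumer is patient or impatient, and $T$ runs through a convergent sequence of horizons with $x_0<x^*$. Put $k=-w''(x^*)\ge0$ and define $\mu\ge0$ by
\[
\mu(\mu+r)=\frac k{2m_*}.
\]
The \emph{effective travelling time} is
\[
\tau(T)=\begin{cases}T,&\rho\ge r,\\[2pt] r^{-1}\ln T,&\rho=r(1-\theta),\\[2pt] \dfrac{r(1-\theta)-\rho}{r-\rho}\,T,&\rho<r(1-\theta).\end{cases}
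\]
For a patient consumer let $s_T=\beta^{-1}\ln(\xi/\kappa_T)$, so that $m=\xi(1+e^{\beta(t-s_T)})$. This is the date at which the disutility of moving overtakes its monetary cost. By \eqref{eq:kappa}, $s_T=\tau(T)+O(1)$, and both $s_T$ and $T-s_T$ tend to infinity. For an impatient consumer let $s_T=T$. In either case $\int_{s_T}^Tdt/m\le C$.

The function $u$ of Proposition \ref{prop:trap} vanishes at $T$ and solves
\begin{equation}\label{eq:ric}
\dot u=ru-1+qu^2,
\end{equation}
with $q=-w''(x_T)/(2m)$. We shall compare it with explicit solutions. Let $u\in[0,2/r]$ and $\hat u$ solve \eqref{eq:ric} on $[t,T']$ with coefficients $q$ and $\hat q$, and suppose that $r+\hat q(u+\hat u)\ge\sigma>0$. Subtracting the equations and integrating backwards gives
\begin{equation}\label{eq:cmp}
|u-\hat u|(t)\le e^{-\sigma(T'-t)}|u-\hat u|(T')+\frac4{r^2}\int_t^{T'}e^{-\sigma(s-t)}|q-\hat q|\,ds.
\end{equation}
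If $\hat q,\hat u\ge0$, we may take $\sigma=r$.

\begin{theorem}\label{thm:rate}
Under the assumptions of this section, for every $b<x^*$ close enough to $x^*$,
\[
\int_b^{X(T)}\frac{dx}{w'(x)}\sim\frac{\tau(T)}{2m_*(r+\mu)}.
\]
In particular, $\ln(x^*-X(T))\sim-\mu\tau(T)$ if $k>0$. If instead $w'(x)\sim k_1(x^*-x)^\ell$ as $x\uparrow x^*$, with $k_1>0$ and $\ell>1$, then
\[
x^*-X(T)\sim\Bigl(\frac{2m_*r}{k_1(\ell-1)\tau(T)}\Bigr)^{1/(\ell-1)}.
\]
\end{theorem}

\pf Since $\dot x_T=uw'(x_T)/(2m)$, the integral equals $\int_{t_0}^Tu/(2m)\,dt+O(1)$. Take the constant pair $\hat q=\mu(\mu+r)$, $\hat u=1/(r+\mu)$, and fix $\varepsilon>0$. For $t\ge R\ge t_0$ the path lies in $[x_T(R),x^*)$. Hence, if $R$ and then $T$ are large, $|m-m_*|+|q-\hat q|\le\varepsilon$ on $[R,s_T-R]$, and also $e^{-rR}\le\varepsilon$. By \eqref{eq:cmp} with $T'=s_T-R$,
\[
\Bigl|\frac u{2m}-\frac1{2m_*(r+\mu)}\Bigr|\le C\varepsilon\qquad\text{on }[R,s_T-2R],
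\]
with $C$ independent of $\varepsilon$. The rest of $[t_0,T]$ contributes a bounded amount. Divide by $s_T$ and let $\varepsilon\to0$. The special cases follow by integrating $1/w'$. \epf

At a nondegenerate peak a little more regularity gives the distance itself. For $\rho>r$ put $\mu_T=\mu$. For $\rho=r$ define $\mu_T\ge0$ by $\mu_T(\mu_T+r)=k/(2(\xi+\kappa_T))$, so that $\mu_T\to\mu$.

\begin{theorem}\label{thm:exact}
Assume in addition that $k>0$ and that $w''$ is H\"older continuous near $x^*$. Then $A=\lim_{t\to\infty}e^{\mu t}(x^*-x_\infty(t))$ exists in $(0,\infty)$, and $x^*-X(T)\sim AN_T$, where
\[
N_T=\begin{cases}\dfrac{r+2\mu}{r+\mu}\,e^{-\mu_TT},&\rho\ge r,\\[12pt]
\dfrac{\Gamma\bigl(\frac{r+\mu}\beta\bigr)^2}{\Gamma\bigl(\frac r\beta\bigr)\Gamma\bigl(\frac{r+2\mu}\beta\bigr)}\,\Bigl[\dfrac\eta\xi\Bigl(\dfrac{W^*}{K_T}\Bigr)^\theta\Bigr]^{\mu/\beta},&\rho\le r(1-\theta).\end{cases}
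\]
If $\rho=r$ and \eqref{eq:conc} holds, $\mu_T$ may be replaced by $\mu$.
\end{theorem}

\pf \textbf{Step 1.} The pair $g=w'(x_T)$, $P=P_T$ solves the linear system $\dot g=-qP$, $\dot P=rP-g$. Put $\hat q=k/(2\xi)$ if $\rho>r$, and $\hat q=k/(2m)$ otherwise. We construct a solution $(\hat g,\hat P)$ of the system with coefficient $\hat q$ such that $\hat g>0$, $\hat u:=\hat P/\hat g\ge0$ and, for each fixed $t_1$,
\begin{equation}\label{eq:model}
\frac{\hat g(T)}{\hat g(t_1)}\sim e^{\mu t_1}N_T,\qquad \hat u(T)\int_0^T\hat q\,e^{-r(T-t)}dt\to0.
\end{equation}
For $\rho\ge r$ these properties are immediate for
\[
\hat g=(r+\mu_T)e^{\mu_T(T-t)}+\mu_Te^{-(r+\mu_T)(T-t)},\qquad \hat P=e^{\mu_T(T-t)}-e^{-(r+\mu_T)(T-t)}.
\]

For a patient consumer put $\zeta=e^{-\beta(t-s_T)}$, so that $\hat q=\mu(\mu+r)\zeta/(1+\zeta)$. The pair $\hat g=\Phi(\zeta)$, $\hat P=\beta(1+\zeta)\Phi'(\zeta)/(\mu(\mu+r))$ is a solution when
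\[
\beta^2\zeta\bigl((1+\zeta)\Phi'\bigr)'+r\beta(1+\zeta)\Phi'=\mu(\mu+r)\Phi.
\]
This is the hypergeometric equation in the variable $-\zeta$. We take
\[
\Phi(\zeta)={}_2F_1\Bigl(-\frac\mu\beta,\frac{r+\mu}\beta;\frac r\beta;-\zeta\Bigr)
=(1+\zeta)^{\mu/\beta}\,{}_2F_1\Bigl(-\frac\mu\beta,-\frac\mu\beta;\frac r\beta;\frac\zeta{1+\zeta}\Bigr),
\]
where the second form is Pfaff's transformation \cite[15.8.1]{NIST}. Its series has nonnegative coefficients, so $\Phi,\Phi'>0$. Gauss's formula \cite[15.4.20]{NIST} states that ${}_2F_1(a,b;c;1)=\Gamma(c)\Gamma(c-a-b)/(\Gamma(c-a)\Gamma(c-b))$ for $c>a+b$. It gives
\[
\Phi(\zeta)\sim\frac{\Gamma(r/\beta)\,\Gamma((r+2\mu)/\beta)}{\Gamma((r+\mu)/\beta)^2}\,\zeta^{\mu/\beta}\qquad(\zeta\to\infty).
\]
Now $\zeta(T)\to0$, $\Phi(0)=1$ and $\zeta(t_1)=e^{-\beta t_1}\xi/\kappa_T\to\infty$. With \eqref{eq:kappa} this proves the first relation in \eqref{eq:model}. For the second, $\hat u(T)$ is bounded, and the integral is $O(\zeta(T))$ because $\hat q\le C\zeta$ and $\beta<r$.

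\textbf{Step 2.} Let $y=x^*-x_T$, let $\alpha$ be the H\"older exponent, and let $t_1$ be large. Constants below do not depend on $t_1$. By \eqref{eq:ric}, $\dot u\le Cu-1$. Since $u(T)=0$, it follows that $u$ is bounded away from zero on $[t_1,T-1]$. On this interval we therefore have $y/m\le-C\dot y$. As $y$ decreases on all of $[t_1,T]$, we obtain $\int_{t_1}^Ty^\alpha/m\,dt\le Cy(t_1)^\alpha$. Also $|q-\hat q|\le Cy^\alpha/m$, with an extra term $Ce^{\beta t}$ when $\rho>r$. Hence
\begin{equation}\label{eq:L1}
\lim_{t_1\to\infty}\ \limsup_{T\to\infty}\int_{t_1}^T|q-\hat q|\,dt=0.
\end{equation}

\textbf{Step 3.} The logarithmic derivatives of $g$ and $\hat g$ are $-qu$ and $-\hat q\hat u$. Their difference is at most $\frac2r|q-\hat q|+\hat q|u-\hat u|$ in absolute value. By \eqref{eq:cmp} with $T'=T$ and by \eqref{eq:model},
\[
\Bigl|\ln\frac{g(T)}{g(t_1)}-\ln\frac{\hat g(T)}{\hat g(t_1)}\Bigr|\le C\int_{t_1}^T|q-\hat q|\,dt+o(1).
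\]
Together with \eqref{eq:model} and \eqref{eq:L1} this gives
\[
\lim_{t_1\to\infty}\ \limsup_{T\to\infty}\ \Bigl|\ln\frac{w'(X(T))}{N_T}-\ln\bigl(e^{\mu t_1}w'(x_\infty(t_1))\bigr)\Bigr|=0.
\]
The first logarithm depends only on $T$ and the second only on $t_1$. By the Cauchy criterion they converge to the same finite limit. Since $w'(x)\sim k(x^*-x)$, the asymptotic formula follows. The last assertion follows from Proposition \ref{prop:comp}, which gives $T(\mu_T-\mu)\to0$. \epf

\textbf{Remark.} At $\rho=r(1-\theta)$ the distance is thus asymptotic to a multiple of $T^{-\mu/r}$. For the example $w(x)=x(1-x)$ of \cite{IV}, with $x_0<1/2$ and a patient consumer, everything is explicit: $\mu(\mu+r)=1/\xi$, $A=1/2-x_0$ and $W^*=a_0+1/(4r)-\xi\mu A^2$.

\section{A late departure in the plane}\label{sec:plane}

The proviso in Theorem \ref{thm:main} iii) cannot be removed. In the example below, $x_\infty$ tends to a saddle of $w$. A finite horizon displaces the path by an amount of order $\kappa_T$, and the saddle magnifies the displacement by a factor of order $1/\kappa_T$ before movement ceases.

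\begin{proposition}
Let $r/2<\rho\le r(1-\theta)$. There are a disc $\Omega\subset\R^2$, a wage satisfying \eqref{eq:w} and \eqref{eq:conc}, and a noncritical initial location, for which $\liminf_{T\to\infty}|\nabla w(X(T))|>0$.
\end{proposition}

\pf Write $(x,y)$ for points of the plane. Here $0<\beta<\rho$. Put $k=2\xi\beta(r+\beta)$, $h=2\xi\beta\rho<\xi r^2/2$ and
\[
w=C_0-\frac k2x^2+\frac h2y^2+\varepsilon\chi(x)y-(x^2+y^2-4)_+^3,
\]
where $\chi\in C_c^\infty(1/2,1)$ is chosen below. With a large centred disc $\Omega$ and a large $C_0$, conditions \eqref{eq:w} and \eqref{eq:conc} hold for all small $\varepsilon>0$. The initial location will be $(1,y_0)$ with $y_0$ small, which is not critical. The functional $W_T-\kappa_TD_T$ is strictly concave, so \eqref{eq:P} with $\kappa=\kappa_T$ has only one solution in $\Omega$ from this location. It suffices to construct that solution. Fix $t_1$ with $e^{-\beta t_1}<1/2$, and define $s_T$ as in section \ref{sec:rate}.

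\textbf{Step 1.} In the region $0<x<1/2$, $|y|<1$ the system is linear and decoupled. Its solutions with $P(T)=0$ have $P=(-ku_1x,hu_2y)$. Here $u_1,u_2$ vanish at $T$ and solve \eqref{eq:ric} with $q=k/(2m)$ and $q=-h/(2m)$, respectively. The signs of the right-hand side give $0\le u_1\le1/r$ and $0\le u_2\le1/\rho$. With $d=r/(\xi(r+\beta))$, the first Riccati equation also has the solution
\[
\hat u_1(t)=\frac{e^{-\beta t}+\kappa/\xi}{(r+\beta)(e^{-\beta t}+d\kappa)},
\]
which corresponds to $x$ proportional to $e^{-\beta t}+d\kappa$. By \eqref{eq:cmp}, $u_1(t_1)-\hat u_1(t_1)=O(e^{-rT})=o(\kappa_T)$.

Next apply \eqref{eq:cmp} to $u_2$, with $\hat q=-\beta\rho$, $\hat u=1/\rho$, $T'=s_T$ and $\sigma=\frac12\min(\beta,\rho-\beta)$. Since $|q-\hat q|\le Ce^{\beta(t-s_T)}$, we get $|u_2-1/\rho|\le Ce^{-\sigma(s_T-t)}$ for $t\le s_T$. Therefore
\begin{equation}\label{eq:amp}
y(T)=y(t_1)\exp\int_{t_1}^T\frac{hu_2}{2m}\,dt=y(t_1)\,e^{\beta s_T+O(1)}=\frac{y(t_1)}{\kappa_T}\,e^{O(1)},
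\end{equation}
with constants independent of $\varepsilon$.

\textbf{Step 2.} Treat $\kappa$ as a free small parameter. Solve the full system backwards on $[0,t_1]$ from the position $(\hat x,\hat y)$ with $P(t_1)=(-kv_1\hat x,hv_2\hat y)$. For $\kappa=\varepsilon=0$, $v_1=1/(r+\beta)$, $v_2=1/\rho$ and $(\hat x,\hat y)$ near $(e^{-\beta t_1},0)$, the position at time $0$ is $(e^{\beta t_1}\hat x,e^{-\beta t_1}\hat y)$. Near these values the implicit function theorem determines $\hat x$ from the condition $x(0)=1$. Then
\[
y(0)=Y(\hat y,\kappa,v_1,v_2,\varepsilon)
\]
is a smooth function, with $\partial Y/\partial\hat y$ close to $e^{-\beta t_1}$. At $\hat y=0$ it does not depend on $v_2$. Let $Y_0(\kappa,\varepsilon)$ be its value at $\hat y=0$, $v_1=\hat u_1(t_1)$.

The second coordinate solves $\frac d{dt}(2me^{-rt}\dot y)+e^{-rt}(hy+\varepsilon\chi(x))=0$. Let $\omega$ solve the homogeneous equation with $\omega(0)=0$ and $2m(0)\dot\omega(0)=1$. For the solution that defines $Y_0$ we have $y(t_1)=\dot y(t_1)=0$, so Green's identity gives
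\[
Y_0(\kappa,\varepsilon)=-\varepsilon I(\kappa,\varepsilon),\qquad I(\kappa,\varepsilon)=\int_0^{t_1}e^{-rt}\omega(t)\chi(x(t))\,dt.
\]
At $\varepsilon=0$ we have $x(t)=(e^{-\beta t}+d\kappa)/(1+d\kappa)$. Substituting $b=x(t)$ yields $I(\kappa,0)=\int_{1/2}^1\chi(b)\Lambda(\kappa,b)\,db$. The function $\Lambda=e^{-rt}\omega/|\dot x|$ is smooth and independent of $\chi$, and
\[
\frac{\partial\Lambda}{\partial b}(\kappa,1)=-\frac{(1+d\kappa)^2}{2\beta^2(\xi+\kappa)}.
\]
The derivative of this expression at $\kappa=0$ is nonzero, since $2d\xi\ne1$. Hence $\partial_\kappa\Lambda(0,\cdot)$ does not vanish identically on $(1/2,1)$, and we choose $\chi$ so that $\partial_\kappa I(0,0)\ne0$.

\textbf{Step 3.} Fix a small $\varepsilon>0$ and put $y_0=Y_0(0,\varepsilon)$. By the first two steps, as $T\to\infty$,
\[
Y\bigl(0,\kappa_T,u_1(t_1),u_2(t_1),\varepsilon\bigr)-y_0=-\varepsilon\,\partial_\kappa I(0,\varepsilon)\,\kappa_T+o(\kappa_T).
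\]
For large $T$ the equation $Y=y_0$, with these last four arguments, therefore has a root with $C^{-1}\varepsilon\kappa_T\le|\hat y|\le C\varepsilon\kappa_T$, where $C$ is independent of $\varepsilon$. Continue the corresponding solution to $[t_1,T]$ as in Step 1. There $x$ is positive and decreasing and $|y|$ is increasing. By \eqref{eq:amp}, $C^{-1}\varepsilon\le|y(T)|\le C\varepsilon$. For small $\varepsilon$ the solution thus remains in the region of Step 1, so it is the optimal path. Finally, $|\nabla w(X(T))|\ge h|y(T)|\ge h\varepsilon/C$. \epf

\end{document}
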